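# The Stopping Time of Anchored Subgradient Extragradient Methods for Strongly Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Halpern and Ishikawa subgradient extragradient methods have been compared by counting the iterations $N(\varepsilon)$ needed to reach $\|x^{k+1}-x^k\|\le\varepsilon$. We study this count for strongly monotone problems, with a constant step size and anchor weights proportional to $1/(k+1)$. For smooth nondegenerate problems it is asymptotic to an explicit multiple of $\varepsilon^{-1/2}$, unless two consecutive iterates coincide. For unconstrained variational inequalities with a Lipschitz operator we find the exact critical step size. Below it, $N(\varepsilon)=O(\varepsilon^{-1/2})$ for every operator. Above it, every power between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ occurs in $\mathbb R^4$. With constraints no step size is small enough: a strongly convex quadratic with one degenerate linear constraint gives the order $\varepsilon^{-1}$, and a trajectory of infinite length, for an open set of starting points.

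**KEYWORDS** Equilibrium problem; subgradient extragradient method; Halpern iteration; stopping criterion; asymptotic regularity

**MATHEMATICS SUBJECT CLASSIFICATION** 47J25; 65K15; 90C33

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space and $C\subset\mathbb H$ is nonempty, closed and convex. Given $f:\mathbb H\times\mathbb H\to\mathbb R$ vanishing on the diagonal, the equilibrium problem [1] asks for

$$x^*\in C\quad\text{with}\quad f(x^*,y)\ge0\quad\text{for all }y\in C.\tag{1.1}$$

The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality VI$(C,F)$.

The subgradient extragradient step goes back to Korpelevich [2] and to Censor, Gibali and Reich [3]. For a step size $\rho>0$, it sends $x$ to the point $E(x)$ defined by

$$\begin{cases}y=\operatorname{argmin}\{\rho f(x,u)+\frac12\|u-x\|^2:u\in C\},\\ H=\{u:\langle x-\rho\nabla_2f(x,y)-y,\,u-y\rangle\le0\},\\ E(x)=\operatorname{argmin}\{\rho f(y,u)+\frac12\|u-x\|^2:u\in H\}.\end{cases}\tag{1.2}$$

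To find a solution of (1.1) that is also fixed by a mapping $T$, Hieu [4] added Halpern's anchor $x^g$ [5]:

$$t^k=\lambda_kx^g+(1-\lambda_k)E(x^k),\qquad x^{k+1}=(1-\beta_k)t^k+\beta_kTt^k.\tag{1.3}$$

Manh, Ha, Thanh and Dinh [6] then proposed an Ishikawa-type variant, which we state with constant weights.

**Algorithm 1.1.** Start at $x^g\in C$. With $\alpha+\beta+\gamma=1$, $\mu_k\to1$ and $t^k$ as in (1.3), put

$$x^{k+1}=\alpha\big(\mu_kx^k+(1-\mu_k)Tx^k\big)+\beta E(x^k)+\gamma Tt^k.$$

The step size may be reduced after each iteration by a rule with a tolerance $\delta\in(0,1)$.

Both papers prove strong convergence to the common solution nearest to $x^g$. In [6] the two methods are run with $\lambda_k=1/(k+1)$ and compared by means of the stopping time

$$N(\varepsilon)=\min\{k:\|x^{k+1}-x^k\|\le\varepsilon\}.$$

The reported counts show a regularity on which that paper does not comment. In ten of the sixteen random tests in its Tables 2 and 3, the ratio of the two counts lies between $0.705$ and $0.709$. This raises the question studied here: *what law does $N(\varepsilon)$ obey, and when does that law hold?*

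For nonexpansive mappings, Halpern's iteration has residuals of order $O(1/k)$ [7, 8]. The same order is known for extragradient schemes that also place the anchor in the extrapolation step [9–11]. Such bounds lead only to $N(\varepsilon)=O(\varepsilon^{-1})$. The closest earlier result that we know is due to Gorbunov, Loizou and Gidel [12, Theorem 3.2]. They showed that the relaxed extragradient map can fail to be nonexpansive, even for a cocoercive operator. Without an anchor, this expansion does not prevent linear convergence on strongly monotone problems. We determine exactly when expansion can occur on such problems, and we show that with an anchor it can persist along a whole trajectory.

Our results concern strongly monotone problems, a constant step size, $\lambda_k=1/(k+1)$ and $T=I$.

- If $E$ is $C^1$ near the solution and no two consecutive iterates coincide, then $N(\varepsilon)\sim c\,\varepsilon^{-1/2}$. At equal step sizes, the ratio of the counts of the two methods tends to $\sqrt{\gamma/(\beta+\gamma)}$. This is $1/\sqrt2$ for the weights used in [6] (Theorem 1 and Corollary 1).
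- For VI$(\mathbb H,F)$ with $F$ Lipschitz, the bound $O(\varepsilon^{-1/2})$ always holds below an explicit critical step size. Above that step size, every exponent in $[\frac12,1]$ occurs in $\mathbb R^4$ (Theorem 2).
- With a degenerate linear constraint, the exponent $1$ occurs at every admissible step size, even for linear $F$ (Theorem 3 and Corollary 2).

The first item follows from a standard linearization. The other two are the main contribution. The distance to the solution is $O(1/k)$ in all three cases, so the differences lie in the lengths of the steps.

Section 2 collects two elementary lemmas. Section 3 contains the theorems. Section 4 compares them with the numbers published in [6].

## 2. Preliminaries

We write $a\asymp b$ if $a/b$ stays between two positive constants for all large $k$, or for all small $\varepsilon$. The normal cone of $C$ is $N_C$, and "ri" denotes relative interior.

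**Definition 1.** The bifunction $f$ is

(a) *strongly monotone* with constant $\tau>0$ if $f(x,y)+f(y,x)\le-\tau\|x-y\|^2$ for all $x,y$;

(b) *of Lipschitz type* with constant $L>0$ if, for all $x,y,z$,
$$f(x,z)-f(x,y)-f(y,z)\le\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$

Let $\mathcal F(\tau,L)$ be the class of $\tau$-strongly monotone, $L$-Lipschitz maps $\mathbb H\to\mathbb H$. For $F$ in this class, $\langle F(x),y-x\rangle$ satisfies (a) and (b), and (1.2) becomes
$$y=P_C(x-\rho F(x)),\qquad E(x)=P_H(x-\rho F(y)).$$
We always write $m=\rho\tau$ and $\ell=\rho L$.

The first lemma is the usual estimate from [4, 6], with the strong monotonicity term retained.

**Lemma 1.** *Let $f$ satisfy (a) and (b), with $f(x,\cdot)$ convex and differentiable. Let $x^*$ solve (1.1), and let $\ell<1$. Then*
$$\|E(x)-x^*\|\le\sigma\|x-x^*\|\quad\text{for all }x,\qquad\sigma^2=1-\min\{m,(1-\ell)/2\}.$$

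*Proof.* Put $z=E(x)$. Optimality of $y$ gives $C\subset H$. Optimality of $z$ therefore gives
$$\rho\big(f(y,x^*)-f(y,z)\big)\ge\langle x-z,x^*-z\rangle.$$
By convexity and $z\in H$,
$$\rho\big(f(x,z)-f(x,y)\big)\ge\langle x-y,z-y\rangle.$$
Add these inequalities, and use (b) and $f(y,x^*)\le-\tau\|y-x^*\|^2$. We obtain
$$\|z-x^*\|^2\le\|x-x^*\|^2-(1-\ell)\|x-y\|^2-2m\|y-x^*\|^2.$$
The claim follows from $\|x-x^*\|^2\le2\|x-y\|^2+2\|y-x^*\|^2$. ∎

**Lemma 2.**

*(a) Suppose that $0\le a_{k+1}\le qa_k+Kk^{-s}$, with $a_1\geq 0$, $0\le q<1$ and $s>0$. Then $a_k\le K'(a_1+K)k^{-s}$, where $K'$ depends only on $q$ and $s$.*

*(b) Suppose that $v_k=B_kv_{k-1}+g_k$, where $g_k\to g$, the linear operators $B_k$ converge in norm to $B$, and $\|B\|<1$. Then $v_k\to(I-B)^{-1}g$.*

*Proof.* For (a), unroll the recursion and split the resulting sum at $k/2$. For (b), put $v=(I-B)^{-1}g$ and fix $q\in(\|B\|,1)$. Then $\|v_k-v\|\le q\|v_{k-1}-v\|+o(1)$ for large $k$. ∎

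## 3. Main results

The following hypotheses are in force throughout this section.

**Assumption $\mathcal A$.**

($A_1$) $f(x,\cdot)$ is convex and Fréchet differentiable for every $x$.

($A_2$) $f$ is strongly monotone with constant $\tau$ and of Lipschitz type with constant $L$.

($A_3$) $0<\rho<1/L$.

($A_4$) Problem (1.1) has a solution $x^*$, and $x^g\ne x^*$.

**Algorithm 3.1**

*Initialization.* Choose $0<\gamma\le\theta\le1$ and $x^1=x^g\in C$.

*Iteration $k$* ($k=1,2,\dots$). With $\lambda_k=1/(k+1)$, compute $z^k=E(x^k)$ and
$$x^{k+1}=(1-\theta)x^k+(\theta-\gamma\lambda_k)z^k+\gamma\lambda_kx^g.\tag{3.1}$$

Put $d_k=x^{k+1}-x^k$. We say that a run *stalls* if $d_k=0$ for some $k$. In that case $N(\varepsilon)$ is bounded.

**Remark 1.** For $T=I$, method (1.3) is the case $\theta=\gamma=1$, and Algorithm 1.1 with a constant step is the case $\theta=\beta+\gamma$. The rule of [6] never changes a step with $\rho L\le\delta$ (see [6, Remark 1]). For such steps, the examples constructed below are therefore also runs of the adaptive algorithm.

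We begin with the regular case.

**Theorem 1.** *Suppose that $E$ is continuously differentiable near $x^*$, and put*
$$v=\frac\gamma\theta\,\big(I-E'(x^*)\big)^{-1}(x^g-x^*).$$
*Then $k(x^k-x^*)\to v$ and $k^2d_k\to-v$. If the run does not stall, then, as $\varepsilon\to0$,*
$$N(\varepsilon)\sim\sqrt{\|v\|/\varepsilon},\qquad\|x^{N(\varepsilon)}-x^*\|\sim\varepsilon N(\varepsilon).$$

The proof uses a lemma that requires no smoothness of $E$.

**Lemma 3.** *There is a constant $K=K(m,\ell,\theta)$ such that*
$$\|z^k-x^*\|\le\|x^k-x^*\|\le K\|x^g-x^*\|/k.$$
*In particular $\|d_k\|=O(1/k)$ and $N(\varepsilon)=O(\varepsilon^{-1})$. Moreover, for $k\ge2$,*
$$d_k=(1-\theta)d_{k-1}+(\theta-\gamma\lambda_k)(z^k-z^{k-1})-\frac{\gamma\,(x^g-z^{k-1})}{k(k+1)}.\tag{3.2}$$

*Proof.* By (3.1) and Lemma 1,
$$\|x^{k+1}-x^*\|\le(1-\theta+\theta\sigma)\|x^k-x^*\|+\lambda_k\|x^g-x^*\|.$$
Now apply Lemma 2(a). Subtracting two consecutive instances of (3.1) gives (3.2). ∎

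*Proof of Theorem 1.* Lemma 1 gives $\|E'(x^*)\|\le\sigma$. Hence $B=(1-\theta)I+\theta E'(x^*)$ has norm less than one, and $v=\gamma(I-B)^{-1}(x^g-x^*)\ne0$.

For large $k$ we have $z^k-z^{k-1}=M_kd_{k-1}$, where $M_k$ is the mean of $E'$ over $[x^{k-1},x^k]$. Since $M_k\to E'(x^*)$, identity (3.2) yields
$$k^2d_k=B_k\,(k-1)^2d_{k-1}-\gamma(x^g-x^*)+o(1),\qquad B_k\to B.$$
By Lemma 2(b), $k^2d_k\to-v$. Since $x^k-x^*=-\sum_{j\ge k}d_j$, we also get $k(x^k-x^*)\to v$.

If the run does not stall, then $N=N(\varepsilon)\to\infty$. The inequalities $\|d_N\|\le\varepsilon<\|d_{N-1}\|$ give $\varepsilon N^2\to\|v\|$, and both remaining claims follow. ∎

The proof needs (3.1) only for large $k$. It therefore also covers runs of (1.3) and of Algorithm 1.1 that converge to $x^*\in\operatorname{int}Fix(T)$ with an eventually constant step.

The next corollary includes Nash–Cournot bifunctions $\langle Px+Qy+q,y-x\rangle$ satisfying Assumption $\mathcal A$. For these, $F(x)=(P+Q)x+q$.

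**Corollary 1.** *Let $C\subset\mathbb R^n$ be a polyhedron with nonempty interior, and let*
$$f(x,y)=\langle F(x)+Q(y-x),y-x\rangle,$$
*where $F$ is $C^1$ and $Q$ is symmetric positive semidefinite. If $-F(x^*)\in\operatorname{ri}N_C(x^*)$, then Theorem 1 applies. In particular, for runs with the same $\rho$ and $x^g$ that do not stall,*
$$N_{\theta,\gamma}(\varepsilon)/N_{1,1}(\varepsilon)\to\sqrt{\gamma/\theta}.$$

*Proof.* We use the familiar identification of active constraints (cf. [13]). Let $V=\operatorname{span}N_C(x^*)$. Points of $x^*+V^\perp$ near $x^*$ lie in $C$ and have normal cone $N_C(x^*)$.

Let $y(x)$ minimize the first objective in (1.2) over $x^*+V^\perp$. This map is $C^1$, and $y(x^*)=x^*$. The vector
$$n(x)=x-\rho\nabla_2f(x,y(x))-y(x)$$
lies in $V$ and equals $-\rho F(x^*)$ at $x^*$. It thus lies in $N_C(x^*)$ for $x$ near $x^*$. For such $x$, the point $y(x)$ is the minimizer over $C$.

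If $F(x^*)=0$, then $N_C(x^*)$ is a subspace, and $V=\{0\}$ because $C$ has interior. Then $H=\mathbb R^n$, and $E$ is $C^1$ near $x^*$.

If $F(x^*)\ne0$, consider the linear system
$$(I+2\rho Q)(z-y)+t\,n=x-y-\rho F(y),\qquad\langle n,z-y\rangle=0.$$
It is nonsingular near $x^*$. Its solution $(z,t)$ is $C^1$ in $x$ and equals $(x^*,1)$ at $x^*$. Hence $t>0$ nearby, and the optimality conditions give $z=E(x)$. ∎

We now drop smoothness and consider VI$(\mathbb H,F)$. Define
$$\Gamma(\ell)=\frac{\ell\,(2+\theta+\theta\ell^2)}{2(1+\theta\ell^2)}.$$
Its derivative has the sign of $2+\theta+\theta(1-\theta)\ell^2+\theta^2\ell^4$, so $\Gamma$ increases from $0$ to $1$ on $[0,1]$. The *critical step* $\rho^*$ is defined by
$$\Gamma(\rho^*L)=\tau/L.$$
As $\tau/L\to0$, we have $\rho^*\sim2\tau/((2+\theta)L^2)$, which is far below the convergence bound $1/L$.

**Theorem 2.** *Let $0<\tau\le L$, and apply Algorithm 3.1 to unconstrained variational inequalities.*

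*(a) If $\rho<\rho^*$, there is $K=K(m,\ell,\theta)$ such that*
$$\|d_k\|\le K\|x^g-x^*\|/k^2$$
*for every $\mathbb H$, every $F\in\mathcal F(\tau,L)$ and every $x^g$. Hence $N(\varepsilon)=O(\varepsilon^{-1/2})$.*

*(b) If $\rho^*<\rho<1/L$, then for every $s\in[1,2]$ there are $F\in\mathcal F(\tau,L)$ on $\mathbb R^4$ and $x^g$ such that*
$$\|d_k\|\asymp k^{-s},\qquad N(\varepsilon)\asymp\varepsilon^{-1/s}.$$
*For $s=1$ the trajectory has infinite length. For $s>1$ the operator $F$ is differentiable at $x^*$.*

The last assertion shows that differentiability at $x^*$ alone is not enough in Theorem 1. We need two more lemmas. The first uses the reduction to the complex plane that underlies scaled relative graphs [14].

**Lemma 4.** *If $C=\mathbb H$ and $F\in\mathcal F(\tau,L)$, then $S=(1-\theta)I+\theta E$ is Lipschitz with constant $\kappa$, where*
$$\kappa^2=(1+\theta\ell^2)^2-2\theta m(1+\theta\ell^2)+\theta^2\ell^2.$$
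*Moreover, $\kappa-1$ has the sign of $\rho-\rho^*$.*

*Proof.* Replacing $F$ by $\rho F$, assume that $\rho=1$. For $x\ne x'$, with corresponding points $y,y'$, put
$$u=x-x',\qquad w=y-y',\qquad p=F(y)-F(y').$$
These vectors are nonzero, $u-w=F(x)-F(x')$, and $Sx-Sx'=u-\theta p$. Define complex numbers $a,b$ by
$$1-a=\frac{\|w\|}{\|u\|}e^{i\angle(u,w)},\qquad b=\frac{\|p\|}{\|w\|}e^{i\angle(w,p)}.$$
By the assumptions on $F$, both lie in
$$D=\{c\in\mathbb C:\operatorname{Re}c\ge m,\ |c|\le\ell\},$$
and both angles are less than $\pi/2$. Since $\angle(u,p)\le\angle(u,w)+\angle(w,p)$,
$$\|u-\theta p\|\le|1-\theta b(1-a)|\,\|u\|.$$

We maximize this factor over $D\times D$. It is convex in each variable. We may therefore take $a=\ell e^{-it'}$ and $b=\ell e^{it}$ with $|t|,|t'|\le t_0=\arccos(m/\ell)$. By conjugation, assume $t'\ge0$. Then $\arg(1-a)\in[0,\pi/2)$, so the best choice of $t$ is $t_0$. Next,
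$$|1-\theta b(1-a)|^2=|1-\theta b|^2+\theta^2\ell^4+2\theta\operatorname{Re}\big(a(b-\theta\ell^2)\big).$$
Since $\arg(b-\theta\ell^2)\in[t_0,\pi]$, the best choice of $t'$ is also $t_0$. The maximum is thus
$$|1-\theta b(1-\bar b)|=\kappa,\qquad b=\ell e^{it_0}.\tag{3.3}$$
Finally, $\kappa^2-1=2\theta\ell(1+\theta\ell^2)\big(\Gamma(\ell)-\tau/L\big)$. ∎

**Lemma 5.** *Let $\mathbb H=C=\mathbb R$, $\rho F(x)=\nu x$ with $0<\nu<1$, and $x^g=1$. Then $x^k$ is positive and strictly decreasing, $|d_k|\asymp k^{-2}$, and*
$$kx^k\to\frac{\gamma}{\theta\nu(1-\nu)}.$$

*Proof.* Here $E(x)=(1-\nu+\nu^2)x$, so $0<z^k<x^k\le1$. We have $d_1=-(\theta-\gamma/2)\nu(1-\nu)<0$. By (3.2) and induction, $d_k<0$ for all $k$. The rest follows from Theorem 1. ∎

*Proof of Theorem 2.* (a) By (3.2),
$$d_k=Sx^k-Sx^{k-1}-\gamma\lambda_k(z^k-z^{k-1})-\frac{\gamma\,(x^g-z^{k-1})}{k(k+1)}.$$
Lemmas 3 and 4 give $\|d_k\|\le\kappa\|d_{k-1}\|+K_1\|x^g-x^*\|/k^2$, with $\kappa<1$ and $K_1=K_1(m,\ell,\theta)$. Also $\|d_1\|\le2\|x^g-x^*\|$. Apply Lemma 2(a).

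(b) The anchor will make $x^k$ and $y^k$ approach the solution along different rays. We let $F$ rotate a transversal plane in opposite senses near the two rays. Again assume that $\rho=1$.

*Step 1. Definition of $F$.* Since $\rho^*<1/L$, we have $m<\ell$, so $D$ is the closure of its interior. By (3.3), there is $b=\nu+i\omega$ with
$$m<\nu,\qquad|b|<\ell,\qquad|1-\theta b(1-\bar b)|>1.\tag{3.4}$$
The last inequality forces $\omega\ne0$. Put
$$\nu_1=\nu,\qquad\nu_2=|b|,\qquad\eta=\tfrac14\min\{\nu-m,\ell-|b|\}.$$

Write points of $\mathbb R^4$ as $(p,\zeta)\in\mathbb R^2\times\mathbb C$, and take $x^g=((1,1),0)$. The first two components of $F$ will be $\nu_1p_1$ and $\nu_2p_2$. Thus $x^k=(p^k,\zeta_k)$ and $y^k=(\hat p^k,\xi_k)$, where $p^k$ and $\hat p^k$ do not depend on the last component of $F$. By Lemma 5,
$$kp^k\to P=\frac\gamma\theta\Big(\frac1{\nu_j(1-\nu_j)}\Big)_{j=1,2},\qquad k\hat p^k\to\hat P=\frac\gamma\theta\Big(\frac1{\nu_j}\Big)_{j=1,2}.$$
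Since $\nu_1\ne\nu_2$, these limits are linearly independent. Choose a linear functional $\phi$ of norm one with $\phi(P)<0<\phi(\hat P)$, and set
$$r(p)=\operatorname{sgn}\phi(p)\,\min\{1,|\phi(p)|^s\},\qquad h(t)=\operatorname{sgn}t\,\min\{1,\eta\log^+|t|\}.$$
With $p^\#=\max\{(p^2)_1,\,1-\nu\}\in(0,1)$, define
$$F(p,\zeta)=\Big(\nu_1p_1,\ \nu_2p_2,\ \big[\nu+i\omega\,h\big(r(p)/|\zeta|\big)\big]\zeta+\eta\,(p_1-p^\#)^+\Big).$$
The value of $h$ is taken to be $0$ when $\zeta=0$. The slow logarithmic change of rotation is a device familiar from John's work [15].

Clearly $F(0)=0$. The term containing $h$ vanishes unless $|\zeta|\le|r(p)|\le\|p\|^s$. Hence $F$ is differentiable at $0$ when $s>1$.

*Step 2. $F$ belongs to the class.* The map $r$ is $2$-Lipschitz. The map $h$ is $\eta$-Lipschitz, and $|h(ct)-h(t)|\le\eta\log c$ for $c\ge1$. Consider $x=(p,\zeta)$ and $x'=(p',\zeta')$ with $|\zeta'|\le|\zeta|$, and let $h_0,h_0'$ be the corresponding values of $h$. If $\zeta'\ne0$, then
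$$|\zeta'|\,|h_0-h_0'|\le\eta|\zeta'|\log\frac{|\zeta|}{|\zeta'|}+\eta|r(p)-r(p')|\le3\eta\|x-x'\|.$$
The final bound is trivial if $\zeta'=0$. Writing $h_0\zeta-h_0'\zeta'=h_0(\zeta-\zeta')+(h_0-h_0')\zeta'$, we obtain
$$\|F(x)-F(x')-\Lambda(x-x')\|\le4\eta\|x-x'\|,\qquad\Lambda=\operatorname{diag}(\nu_1,\nu_2,\nu+i\omega h_0).$$
The linear map $\Lambda$ is $\nu$-strongly monotone and has norm $|b|$. By the choice of $\eta$, the map $F$ is $m$-strongly monotone and $\ell$-Lipschitz.

*Step 3. The transversal recursion.* By Lemma 5, the term $\eta(p_1-p^\#)^+$ is positive at $x^1$ and vanishes at every other $x^k$ and at every $y^k$. Consequently $\xi_1\ne0$ and $\zeta_2\ne0$.

For $k\ge2$, let $a_k,b_k\in[\bar b,b]$ be the values of the square bracket in $F$ at $x^k$ and $y^k$. Then
$$\xi_k=(1-a_k)\zeta_k,\qquad\zeta_{k+1}=R_k\zeta_k,\qquad R_k=1-\gamma\lambda_k-(\theta-\gamma\lambda_k)b_k(1-a_k).$$

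We claim that $\inf_k|R_k|>0$. Let $a',b'\in[\bar b,b]$, and suppose that $b'(1-a')$ is real. Comparing real parts gives $b'=\frac\nu{1-\nu}\overline{(1-a')}$. Therefore
$$b'(1-a')=\frac\nu{1-\nu}|1-a'|^2<2\nu,\qquad b'(1-a')=\frac{1-\nu}\nu|b'|^2<\frac{1-\nu}\nu.$$
One of these two bounds is at most $1$. So $1-t\,b'(1-a')$ never vanishes for $t\in[0,1]$ and $a',b'\in[\bar b,b]$, and by compactness it is bounded away from zero. The claim follows because $R_k/(1-\gamma\lambda_k)$ has this form.

*Step 4. The amplitude.* Put $w_k=k^s|\zeta_k|$, which is positive for $k\ge2$. By Step 3, there are constants $c_0,c_1>0$ with
$$c_0w_k\le w_{k+1}\le c_1w_k.$$
Moreover, $k^sr(p^k)$ has a negative limit, $k^sr(\hat p^k)$ has a positive limit, and
$$(1-\nu)|\zeta_k|\le|\xi_k|\le2|\zeta_k|.$$
Hence there are constants $0<W_0<W_1$ and an index $k_0\geq 2$ with the following properties for $k\ge k_0$.

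- If $w_k\le W_0$, then $a_k=\bar b$ and $b_k=b$. By (3.4), $w_{k+1}\ge w_k$.
- If $w_k\ge W_1$, then $a_k=b_k=\nu$. Since $0<1-\theta\nu(1-\nu)<1$, we have $w_{k+1}\le w_k$.

By induction,
$$\min\{w_{k_0},c_0W_0\}\le w_k\le\max\{w_{k_0},c_1W_1\}\qquad(k\ge k_0).$$
The numbers $R_k$ are bounded, and $|R_k-1|\ge\theta\nu(1-\nu)-O(1/k)$. Thus $|\zeta_{k+1}-\zeta_k|\asymp k^{-s}$.

By Lemma 5, $\|p^{k+1}-p^k\|$ never vanishes and has order $k^{-2}$. So the run does not stall, $\|d_k\|\asymp k^{-s}$, and $N(\varepsilon)\asymp\varepsilon^{-1/s}$. ∎

Constraints introduce a second obstruction, which no reduction of the step size removes. The half-space in (1.2) can jump, and the range of $I-E$ can then miss a whole wedge. If the anchor lies in that wedge, no displacement $x-E(x)$ can balance it.

**Theorem 3.** *Let $F=A\in\mathcal F(\tau,L)$ be linear, and let $C=\{x:\langle e,x\rangle\ge0\}$ with $\|e\|=1$. Suppose that $e$, $A^*e$ and $(A^*)^2e$ are linearly independent. For every $\rho\in(0,1/L)$ there is a nonempty open cone $W\subset C$ such that, for all $x^g\in W$ and all $0<\gamma\le\theta\le1$,*
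$$\liminf_{k\to\infty}k\|d_k\|\ge\gamma\operatorname{dist}(x^g,\mathbb H\setminus W)>0.$$
*In particular, the trajectory has infinite length, and $N(\varepsilon)\asymp\varepsilon^{-1}$ unless the run stalls.*

*Proof.* Here $x^*=0$. Assume that $\rho=1$, so $\|A\|<1$, and put $J=(I-A)^{-1}$. Since $A$ and $I-A$ are strongly monotone, $\langle e,A^{-1}e\rangle>0$ and $\langle e,Je\rangle>0$.

Every $g\in\mathbb H$ has a unique representation
$$g=Ay-te,\qquad y\perp e,\quad t\in\mathbb R.$$
It is given by the continuous linear formulas
$$t=-\frac{\langle e,A^{-1}g\rangle}{\langle e,A^{-1}e\rangle},\qquad y=A^{-1}(g+te).$$
Define
$$W=\big\{Ay-te:\ y\perp e,\ \ 0<t<\min\{\langle e,Ay\rangle,\ \langle e,Ay-Jy\rangle\}\big\}.$$
This is an open cone contained in $C$.

The vectors $e,A^*e,J^*e$ are linearly independent, as one sees by applying $I-A^*$ to them. Hence some $y\perp e$ satisfies $\langle e,Ay\rangle=1$ and $\langle e,Jy\rangle=0$. Thus $W\ne\emptyset$.

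We claim that $x-E(x)\notin W$ for every $x$. Put $u=x-Ax$.

*Case 1. $u\in C$.* Then $H=\mathbb H$ and $x-E(x)=Au$. The $t$-coordinate of this vector is nonpositive, so it is not in $W$.

*Case 2. $u\notin C$.* Write $u=y-ce$ with $y\perp e$ and $c>0$. Then $P_Cu=y$, $H=C$ and $x=Jy-cJe$. Therefore $x-E(x)=Ay-te$, where
$$t=\max\{0,\langle e,Ay-x\rangle\}\ge\langle e,Ay-Jy\rangle.$$
Again the vector is not in $W$.

Finally, (3.1) gives
$$\frac{k+1}\gamma\,d_k=x^g-z^k-\frac{\theta(k+1)}\gamma\big(x^k-E(x^k)\big).$$
The last vector being subtracted lies outside the cone $W$, and $z^k\to0$. This proves the lower bound. Lemma 3 supplies the matching upper bound. ∎

**Corollary 2.** *Let $0<\tau<L$ and $0<\rho<1/L$. There is a quadratic program in $\mathbb R^4$, with one linear constraint and with Hessian spectrum in $[\tau,L]$, whose variational inequality has $N(\varepsilon)\asymp\varepsilon^{-1}$ for a nonempty open set of starting points.*

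*Proof.* Take $A=\operatorname{diag}(\tau,\frac{\tau+L}2,L,L)$ and $e=(1,1,1,0)/\sqrt3$. A Vandermonde determinant shows that Theorem 3 applies. The projections do not affect the fourth coordinate. By Lemma 5, that coordinate is strictly monotone whenever $x^g_4\ne0$, so these runs do not stall. ∎

Both obstructions come from adding the anchor after the step $E$. They disappear if the anchor is built into the operator, as in iterative regularization [16] (see also [11]).

**Algorithm 3.2.** Let $E_k$ be the map (1.2) for VI$(C,F_k)$, where $F_k(x)=F(x)+\lambda_k(x-x^g)$. Starting from $x^1=x^g$, put
$$x^{k+1}=(1-\theta)x^k+\theta E_k(x^k).$$

**Proposition 1.** *For every $C$, every $F\in\mathcal F(\tau,L)$ and every $\rho\in(0,1/L)$, Algorithm 3.2 satisfies $\|x^k-x^*\|=O(1/k)$ and $N(\varepsilon)=O(\varepsilon^{-1/2})$.*

*Proof.* Let $q^k$ solve VI$(C,F_k)$. Strong monotonicity gives
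$$\tau\|q^k-x^*\|\le\lambda_k\|x^g-x^*\|,\qquad\tau\|q^{k+1}-q^k\|\le(\lambda_k-\lambda_{k+1})\|q^k-x^g\|=O(k^{-2}).$$
For large $k$, Lemma 1 gives $\|x^{k+1}-q^k\|\le\sigma'\|x^k-q^k\|$ with a fixed $\sigma'<1$. By Lemma 2(a), $\|x^k-q^k\|=O(k^{-2})$. Both claims follow, since $\|x^{k+1}-x^k\|\le2\|x^k-q^k\|$ for large $k$. ∎

## 4. Examples and numerical results

We ran no new experiments. The iteration counts and computed points below are those printed in [6].

**Example 1.** The five-dimensional Nash–Cournot problem of [6, Example 1] has the solution
$$x^*=\big(-\tfrac{140}{193},\ \tfrac{155}{193},\ \tfrac{18}{25},\ -\tfrac{13}{15},\ \tfrac15\big),$$
which is interior to both $C$ and $Fix(T)$. The relation $\|x^N-x^*\|\sim\varepsilon N$ of Theorem 1 involves neither the data nor the step size. For $\varepsilon=10^{-6}$, the published outputs give the following comparison.

| Method | Reported $N$ | $\varepsilon N$ | Distance of reported point from $x^*$ |
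|---|---|---|---|
| Algorithm 1.1 | 1139 | $1.139\cdot10^{-3}$ | $1.143\cdot10^{-3}$ |
| Method (1.3) | 1888 | $1.888\cdot10^{-3}$ | $1.888\cdot10^{-3}$ |

The weights in [6] give $\theta=0.8$ and $\gamma=0.4$. Hence $\sqrt{\gamma/\theta}=0.7071\ldots$, the ratio noted in the Introduction. These agreements are consistency checks only: the two methods were run there with different step sizes, which need not satisfy ($A_3$).

**Example 2.** Take $\theta=0.8$ and $\rho L=\delta=0.9$, the tolerance used in [6]. Then $\Gamma(0.9)=0.9415\ldots$. Thus Theorem 2(b) applies to Algorithm 1.1 as soon as $L/\tau\ge1.07$.

**Example 3.** When the solution is not unique, the ranking of the two methods can be reversed. Let $C=\mathbb R^2$, $F(x)=(x_1,0)$, $\rho=\frac12\le\delta$ and $x^g=(2,0)$. Let $T$ be the projection onto $\{x_1+x_2\le1\}$, and take $\beta_k=\frac12$ in (1.3). By the convergence theorems of [4, 6], both methods converge to the nearest common solution $0$, which is interior to $Fix(T)$.

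The map $T$ never increases the second coordinate. Hence
$$x_2^{k+1}\le(1-\gamma\lambda_k)x_2^k,$$
with $\gamma=1$ for (1.3). The inequality is strict for $k=1$, because $t^1=(\frac74,0)\notin Fix(T)$. It is an equality for all large $k$. Thus $-x_2^k\asymp k^{-\gamma}$, while the first coordinate eventually obeys the scalar recursion covered by Theorem 1. It follows that
$$\|x^k\|\asymp k^{-\gamma},\qquad\|d_k\|\asymp k^{-1-\gamma}.$$
With $\gamma=0.4$, the error of Algorithm 1.1 has order $k^{-0.4}$, against $k^{-1}$ for (1.3).

## 5. Conclusion

We have studied the successive-difference test for anchored subgradient extragradient methods with a constant step size on strongly monotone problems. In the smooth nondegenerate case, runs that do not stall obey a square-root law, and the Ishikawa weights change only its constant. For unconstrained Lipschitz operators, the square-root bound always holds below the critical step $\rho^*$ and can fail above it in dimension four. With a degenerate constraint it can fail at every admissible step size.

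We have not settled the case $\rho=\rho^*$, the unconstrained threshold in dimensions two and three, or runs in which the adaptive step changes infinitely often.
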